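# The Exact Heisenberg Limit of In-situ Learning for Fully Connected Ising Hamiltonians

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Wu and Niu showed that the $n(n-1)/2$ couplings of a fully connected Ising Hamiltonian can be learned in situ with $O(n)$ experiment rounds and total evolution time $O(n^{3/2}/\epsilon)$. We determine the optimal evolution time for this problem, including its leading constant. For large $n$ and small root-mean-square error $\epsilon$ per coupling, it is

$$\Big(\frac{3\pi}{5\sqrt5}+o(1)\Big)\frac{\sqrt n}{\epsilon}.$$

A single non-adaptive experiment with an ancilla register attains this value. The threshold is sharp: with any fixed smaller fraction of this time, every protocol fails with probability tending to one, whatever ancillas, controls and adaptivity it uses. The constant comes from the lowest Dirichlet eigenvalue of the cut polytope, which we compute to leading order. We also show that a noise-tolerant protocol without ancillas attains the same order of time with an optimal number of shots.

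## I. Introduction

Rydberg arrays and trapped ions couple every pair of qubits. Calibrating such a device means estimating quadratically many parameters that all act at once. The basic costs are the number of experiments and the total time spent evolving under the unknown Hamiltonian. For one parameter, the best precision at a given time is known exactly, including a factor of $\pi$ that the Cramér–Rao bound misses [1]. This paper gives the corresponding exact answer for a fully connected Ising system.

Previous works give upper bounds on the order of growth. Hamiltonian reshaping [2], applied to one pair at a time, costs $O(n^2)$ rounds. Liu, Wu and Niu [3] estimate all couplings of one atom together, without switching off the others. Their main theorem gives $O(n)$ rounds, each consisting of many shots, and they state a total time of $O(n^{3/2}/\epsilon)$. Algorithms for general local Hamiltonians do better in time by interleaving the evolution with further control. Specialized to this model, Bakshi, Liu, Moitra and Tang [4] give $O(n\log n/\epsilon)$. The $\ell_2$ guarantees of Ma, Flammia, Preskill and Tong [5] and of Shin and Tong [6] give $\tilde O(n/\epsilon)$. Chen, Li and Slote [7] prove lower bounds of the form $n^{\Omega(k)}$ for general $k$-local Hamiltonians. None of these results identifies a leading constant.

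The closest work in method is that of Górecki and Demkowicz-Dobrzański [8, 9]. They relate joint estimation of several phases to the ground state of a particle in a polytope, and bound the resulting constants for bodies such as the simplex. For Ising couplings the relevant body is the cut polytope, which also governs Hamiltonian engineering [10]. Deciding membership in it is NP-complete, so an explicit ground state is not to be expected.

In this work, we compute the ground-state energy of the cut polytope to leading order, and we show that it determines a sharp threshold for learning. This reduces the $O(n)$ rounds of [3] to one shot, with an evolution time that cannot be improved even by a constant factor. The optimal experiment uses an ancilla register, which [3] does not need, and we do not bound its gate count. We therefore also describe a protocol on the $n$ atoms alone. Table I compares the results.

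| Method | Experiments | Total evolution time |
|---|---|---|
| [2], as analyzed in [3] | $O(n^2)$ rounds | $O(n^2/\epsilon)$ |
| [3] | $O(n)$ rounds | $O(n^{3/2}/\epsilon)$ |
| [4] | $\tilde O(n^2)$ shots | $O(n\log n/\epsilon)$ |
| [5, 6] | – | $\tilde O(n/\epsilon)$ |
| This work, Algorithm 1 | 1 shot | $(0.8429\ldots+o(1))\sqrt n/\epsilon$ |
| This work, lower bound | any number | $(0.8429\ldots-o(1))\sqrt n/\epsilon$ |
| This work, Algorithm 2 (no ancilla) | $O(n\log(\Lambda/\epsilon))$ shots | $O(\sqrt n/\epsilon)$ |

*Table I. Cost of root-mean-square error $\epsilon$ for couplings bounded by $\Lambda$. References [2, 4–6] also treat non-commuting Hamiltonians, and [4] controls the largest error. The last row assumes $\log\log(\Lambda/\epsilon)=O(n)$.*

Sec. II A defines the problem and Sec. II B states the results. Sec. II C constructs the optimal experiment, and Sec. II D proves the converse. Sec. III treats noise and devices without ancillas, and Sec. IV concludes. The eigenvalue is computed in the Supplementary Material.

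## II. Results

### A. Problem definition

Let $m=n(n-1)/2$, and let $|\cdot|$ denote the Euclidean norm.

**Definition II.1 (Problem 1).** The unknown Hamiltonian is

$$H(c)=\sum_{i<j}c_{ij}Z_iZ_j,\qquad c\in[-\Lambda,\Lambda]^m .$$

The error of an estimate $\hat c$ is $\operatorname{err}(\hat c)=|\hat c-c|/\sqrt m$.

A *protocol* acts on the atoms and on a finite ancilla of any size. It alternates, finitely many times, between evolutions $e^{-itH(c)}$ with $t\ge0$ and arbitrary operations independent of $c$. These operations include resets and measurements with finitely many outcomes. Every choice may depend on earlier outcomes and on a random seed. The protocol has *total time* $T$ if the durations sum to at most $T$ on every branch. A *shot* consists of one preparation, unitary steps, and one readout.

We write $T^*(n,\Lambda,\epsilon,p)$ for the infimum of the total times of protocols that achieve $\Pr[\operatorname{err}(\hat c)\le\epsilon]\ge p$ for every $c$.

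Label the computational basis by $z\in\{\pm1\}^n$ and put $\chi(z)=(z_iz_j)_{i<j}$. Then $H(c)|z\rangle=(c\cdot\chi(z))|z\rangle$.

**Definition II.2.** The cut polytope is $K=\operatorname{conv}\{\chi(z)\}\subset\mathbb R^m$. Its lowest Dirichlet eigenvalue is

$$\lambda_n=\min\Big\{\int|\nabla\psi|^2:\ \psi\in H^1(\mathbb R^m),\ \|\psi\|_2=1,\ \psi=0\text{ outside }K\Big\}.$$

The set $K$ is a convex body with $0$ in its interior (Lemma II.7). Hence $sK+tK=(s+t)K$ for $s,t\ge0$, and $sK$ has eigenvalue $\lambda_n/s^2$. As for any convex body, the nonnegative minimizer is unique and continuous on $\mathbb R^m$.

For $x\in\mathbb R^m$, we write $[x]$ for the symmetric $n\times n$ matrix with zero diagonal and off-diagonal entries $x_{ij}$. Conversely, $\operatorname{off}(X)=(X_{ij})_{i<j}$.

### B. Main Results

Set

$$\kappa=\frac{3\pi}{5\sqrt5}=0.8429\ldots$$

**Theorem II.3 (One experiment).** For all $n\ge2$ and $\Lambda,T>0$, there is a non-adaptive one-shot protocol of total time $T$ such that, for every $c$ and every pair $i<j$,

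$$\mathbb E(\hat c_{ij}-c_{ij})^2\le(\kappa^2+o(1))\frac n{T^2}.$$

Moreover, $\operatorname{err}(\hat c)\le(\kappa+o(1))\sqrt n/T$ with probability $1-o(1)$. The $o(1)$ terms depend only on $n$.

No number of experiments can do better.

**Theorem II.4 (Optimal precision).** There is an absolute constant $C_0$ with the following property. For each $n$ and $\Lambda$ there is a prior on $[-\Lambda,\Lambda]^m$ under which, for each $\eta\in(0,1)$, every protocol of total time $T$ satisfies

$$\Pr\Big[\operatorname{err}(\hat c)\le\frac{(1-\eta)\kappa\sqrt n}{T+C_0\sqrt n/\Lambda}\Big]\le o(1).$$

The right side depends only on $n$ and $\eta$. Consequently, for every fixed $p\in(0,1)$,

$$T^*(n,\Lambda,\epsilon,p)=(\kappa+o(1))\frac{\sqrt n}{\epsilon}\tag{1}$$

as $n\to\infty$ and $\epsilon/\Lambda\to0$, at any relative rate.

Both theorems rest on the following computation, proved in the Supplementary Material.

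**Theorem II.5.** $\lambda_n=\big(\tfrac{9\pi^2}{250}+o(1)\big)n^3$. Equivalently, $\lambda_n/m=(\kappa^2+o(1))\,n$.

### C. Methods

#### 1. Two-atom Case

For $n=2$ we have $K=[-1,1]$. Keep the two spins aligned for time $(1+x)T/2$ and opposite for time $(1-x)T/2$. They acquire the phase $e^{-iTc_{12}x}$. If a register holds $x$ in superposition and controls the moment of the flip, a Fourier measurement of the register estimates $Tc_{12}$. The amplitude $\psi(x)=\cos(\pi x/2)$ gives mean squared error $\pi^2/(4T^2)=\lambda_2/T^2$, which is the limit of [1].

#### 2. Multi-atom Case

For general $n$, a point of $K$ tells the atoms how to divide their time among spin configurations. The readout is the Fourier measurement used in Jordan's gradient algorithm [11] and in [8].

Let $\psi$ be the nonnegative minimizer in Definition II.2. For a large even integer $Q$, let $\Gamma=\{-1+2j/Q:0\le j<Q\}^m$. For each $x\in\Gamma\cap K$, fix probability weights $w_x$ with $\sum_zw_x(z)\chi(z)=x$. Fix also a schedule on $[0,T]$ that spends time $Tw_x(z)$ in configuration $z$.

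**Algorithm 1 (One-shot learning).**

1. Draw $u$ uniformly from $[0,\pi)^m$. Prepare the register in the state proportional to $\sum_{x\in\Gamma}\psi(x)e^{iu\cdot x}|x\rangle$, and the atoms in a fixed basis state.
2. Evolve under $H(c)$ for time $T$. Apply register-controlled spin flips at the finitely many switching times, so that in branch $x$ the atoms follow the schedule of $x$. At the end, flip them back to their initial state.
3. Measure the register in the basis $Q^{-m/2}\sum_xe^{-i\pi k\cdot x}|x\rangle$, where $k\in\{-Q/2,\dots,Q/2-1\}^m$.
4. Output $(\pi k+u)/T$, with each coordinate clipped to $[-\Lambda,\Lambda]$.

All couplings act throughout the evolution, and all are read from the same shot. As in the hybrid mode of [3], the gates take no evolution time.

Write $\hat\psi(\xi)=(2\pi)^{-m/2}\int\psi(x)e^{-i\xi\cdot x}dx$.

**Lemma II.6.** As $Q\to\infty$, the law of $\xi=Tc-\pi k-u$ converges in total variation to the density $|\hat\psi(\xi)|^2$, uniformly in $c\in[-\Lambda,\Lambda]^m$. Under this density, $\mathbb E\,\xi_{ij}^2=\lambda_n/m$ for every pair.

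*Proof.* Step 2 multiplies $|x\rangle$ by $e^{-iTc\cdot x}$ and leaves the atoms unentangled from the register. Hence

$$\Pr[k\mid u]=\frac{\big|\sum_{x\in\Gamma}\psi(x)e^{-i\xi\cdot x}\big|^2}{Q^m\sum_{x\in\Gamma}\psi(x)^2}\ \longrightarrow\ \pi^m|\hat\psi(Tc-\pi k-u)|^2 .$$

The sums are Riemann sums of continuous functions, so for each $k$ the convergence is uniform in $(u,c)$. By Parseval's identity on $[-1,1]^m$, the limits sum to one over $k\in\mathbb Z^m$. By Dini's theorem this series converges uniformly in $(u,c)$. This gives uniform convergence in total variation. Averaging over $u$, whose density is $\pi^{-m}$, gives $|\hat\psi|^2$.

Finally, $\mathbb E\,\xi_{ij}^2=\int|\partial_{ij}\psi|^2$, and these numbers sum to $\lambda_n$. They are equal because $\psi$, being unique, is invariant under permutations of the atoms. ∎

Choose $Q$ so that the total variation distance is at most $\min\{1/n,(\Lambda T)^{-2}\}$. Clipping never increases an error and bounds it by $2\Lambda$. Therefore

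$$\mathbb E(\hat c_{ij}-c_{ij})^2\le\frac{\lambda_n/m+4}{T^2}.$$

With Theorem II.5, this proves the first assertion of Theorem II.3. The second is proved in the next section.

### D. Optimality discussion

The optimality result of [3] compares its estimator with the Cramér–Rao bound for the same circuits. Even the quantum Cramér–Rao bound cannot give (1). The state $e^{-iTH}|+\rangle^{\otimes n}$ has quantum Fisher matrix $4T^2I$, which would permit error $1/(2T)$ for every $n$. Following [1, 8], we use instead the fact that all amplitudes are band-limited functions of $c$.

We first record a consequence of Krivine's rounding method [12]; see also [10].

**Lemma II.7.** If $\|[x]\|_{\rm op}\le1/2$, then $x\in K$. In particular, $K$ contains the Euclidean ball of radius $1/3$.

*Proof.* Let $A_{ij}=\sin(\pi[x]_{ij}/2)$. The operator norm is submultiplicative under entrywise products, so the sine series gives $\|A\|_{\rm op}\le\sinh(\pi/4)<1$. Let $z$ be the sign vector of a centered Gaussian with covariance $I+A$. Then $\mathbb E z_iz_j=\frac2\pi\arcsin A_{ij}=x_{ij}$, so $x\in K$. The second claim follows from $\|[x]\|_{\rm op}\le\sqrt2|x|$. ∎

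Say that $f$ has *spectrum in* $D$ if $f=\hat F$ for some $F\in L^2$ that vanishes outside $D$.

**Lemma II.8.** Let $f$ be a scalar- or vector-valued function with spectrum in $sK$. For every $c_0\in\mathbb R^m$ and $\eta\in(0,1)$,

$$\int_{|c-c_0|\le(1-\eta)\sqrt{\lambda_n}/s}|f(c)|^2dc\ \le\ \frac{\|f\|_2^2}{\sinh^2(\eta^2\sqrt{\lambda_n}/12)} .$$

*Proof.* By translating, rescaling and treating components separately, we may assume $c_0=0$, $s=1$ and $f$ scalar. Put $\delta=\eta/2$, $a=\delta/3$ and $\ell=\lambda_n/(1+\delta)^2$. Consider the multiplier

$$\Theta(c)=\frac{\sin\big(a\sqrt{|c|^2-\ell}\big)}{\sqrt{|c|^2-\ell}} .$$

It is the symbol of the map $F\mapsto v(a)$, where $v_{tt}=\Delta v+\ell v$, $v(0)=0$ and $v_t(0)=F$. This wave equation has propagation speed one. By Lemma II.7, $\Theta f$ therefore has spectrum in $(1+\delta)K$.

The function $(1+|c|)\Theta$ is bounded, so $v(a)\in H^1$. The definition of $\lambda_n$ and Plancherel's theorem give

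$$\int(|c|^2-\ell)\,\Theta^2|f|^2\ge0 .$$

The weight $(|c|^2-\ell)\Theta^2$ is at most $1$ everywhere, and it equals $-\sinh^2(a\sqrt{\ell-|c|^2})$ when $|c|^2\le\ell$. On the ball in the statement,

$$\ell-|c|^2\ge\lambda_n\big[(1-\delta)^2-(1-2\delta)^2\big]\ge\delta^2\lambda_n .$$

There the weight is at most $-\sinh^2(\delta^2\sqrt{\lambda_n}/3)$, and the claim follows. ∎

*End of the proof of Theorem II.3.* Under the density $|\hat\psi|^2$, the variable $Y=|\xi|^2/\lambda_n$ has mean one. Lemma II.8 and $\lambda_n\to\infty$ give $\mathbb E(1-Y)_+\to0$. Hence $\mathbb E|Y-1|=2\,\mathbb E(1-Y)_+\to0$. Now apply Lemma II.6 and Theorem II.5. ∎

We use the Bai–Yin theorem [13] in the following form. If the coordinates of $x$ are independent copies of a fixed centered variable with variance $\sigma^2$ and finite fourth moment, then $\|[x]\|_{\rm op}/\sqrt n\to2\sigma$ in probability.

*Proof of Theorem II.4.* Fix an even real function $\omega\in C_c^\infty(-1,1)$ with $\|\omega\|_2=1$. The prior has density $\varphi^2$, where

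$$\varphi(c)=\prod_{i<j}\Lambda^{-1/2}\omega(c_{ij}/\Lambda).$$

Under the density $|\hat\varphi(x)|^2$, the variables $\Lambda x_{ij}$ are independent and centered, with a fixed law that has all moments. By the Bai–Yin theorem and Lemma II.7, this density gives mass $1-o(1)$ to $sK$, where $s=C_0\sqrt n/\Lambda$ and $C_0$ is absolute. Cutting off in Fourier space gives $\varphi=\varphi_0+\varphi_1$, where $\varphi_0$ has spectrum in $sK$, $\|\varphi_0\|_2\le1$ and $\|\varphi_1\|_2=o(1)$.

Fix the random seed, and expand each operation of the protocol into Kraus operators. A complete history $y$ then has an estimate $\hat c_y$ and an unnormalized final vector

$$\Psi_y(c)=A_re^{-it_rH(c)}\cdots A_1e^{-it_1H(c)}\Psi_0 .$$

This is a finite sum of fixed vectors times exponentials $e^{-ic\cdot x}$, with $x=\sum_jt_j\chi(z^{(j)})\in TK$. Thus $\varphi_0\Psi_y$ has spectrum in $(T+s)K$. Also, $\sum_y|\Psi_y(c)|^2=1$ for every $c\in\mathbb R^m$.

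Let $R=(1-\eta/2)\sqrt{\lambda_n}/(T+s)$, and define a seminorm by

$$\mathcal N(f)^2=\sum_y\int_{|c-\hat c_y|\le R}|f(c)|^2|\Psi_y(c)|^2dc\le\|f\|_2^2 .$$

Apply Lemma II.8 to each $\varphi_0\Psi_y$ and sum over $y$. This gives

$$\Pr[|\hat c-c|\le R]^{1/2}=\mathcal N(\varphi)\le\mathcal N(\varphi_0)+\|\varphi_1\|_2\le\frac1{\sinh(\eta^2\sqrt{\lambda_n}/48)}+o(1).$$

By Theorem II.5, the right side tends to zero, and $R/\sqrt m\ge(1-\eta)\kappa\sqrt n/(T+s)$ for large $n$. Averaging over the seed proves the first assertion.

It follows that, for large $n$, success probability $p$ at error $\epsilon$ requires

$$T\ge\big((1-\eta)\kappa-C_0\epsilon/\Lambda\big)\sqrt n/\epsilon .$$

Together with Theorem II.3, this proves (1). ∎

The bound does not depend on the number of steps. By the Trotter formula it also covers drives applied during the evolution, such as the terms $a_iX_i$ in [3].

## III. Experiment deployment

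#### 1. Robustness against realistic error

Since $\chi(z)=\chi(-z)$, the weights in Algorithm 1 can be chosen with $w_x(z)=w_x(-z)$. Unknown static detunings $\sum_ih_iZ_i$ of any size then contribute no phase, so Theorem II.3 holds unchanged in their presence. We do not claim that Algorithm 1 tolerates decoherence.

For devices without a coherent register we use the following noise model. Each recorded outcome is flipped independently with an unknown probability of at most $1/40$, which may vary with the atom, its measurement basis and the shot. This covers symmetric readout errors. It also covers independent phase flips during preparation or evolution, because these commute with $H$.

**Theorem III.1.** Let $\epsilon<\Lambda$, $\delta\in(0,1)$ and $S=\lceil\log_2(\Lambda/\epsilon)\rceil$. Let $N=\lceil C(n+\log(S/\delta))\rceil$ for a sufficiently large absolute constant $C$. Under this noise, Algorithm 2 below achieves $\operatorname{err}(\hat c)\le\epsilon$ with probability at least $1-\delta$. It uses no ancillas, no control during the evolution, $NS$ shots, and total time at most $N/(4\epsilon\sqrt{n-1})$.

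Conversely, any protocol that records $n$ bits per shot and succeeds with probability $1/2$ needs at least $\frac{n-1}2\log_2\frac{\Lambda}{3\epsilon}-1$ shots.

#### 2. Experimental proposal

We use the bootstrapping scheme of [14, 4], in which each stage learns the error of the previous one. Here progress is measured by the Euclidean norms of the rows of $[c-\hat c]$. State preparation takes $m$ commuting two-qubit phase gates, which we assume to be calibrated.

**Algorithm 2 (Ancilla-free learning).** Start with $\hat c=0$ and $r=\Lambda\sqrt{n-1}$. Repeat the following $S$ times.

1. Put $t=1/(8r)$. In each of $N$ shots, prepare $e^{itH(\hat c)}|+\rangle^{\otimes n}$ and evolve freely for time $t$. Measure each atom in the $Y$ or $Z$ basis according to an independent fair coin.
2. From the outcomes $o_i\in\{\pm1\}$, form $W_{ij}=4o_io_j$ if $i$ was measured in $Y$ and $j$ in $Z$, and $W_{ij}=0$ otherwise. Let $\bar W$ be the average over the shots.
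3. Find $d\in\mathbb R^m$ such that every row of $[d]-4r\bar W$ has norm at most $r/4$. This is a convex feasibility problem; take $d=0$ if it has no solution. Replace $\hat c$ by $\hat c+d$ and $r$ by $r/2$.

*Proof of Theorem III.1.* We show that the rows of $[c-\hat c]$ keep norm at most $r$. This holds initially. Suppose it holds at the start of a stage, so that $\theta=2t[c-\hat c]$ has rows of norm at most $1/4$.

The noiseless final state is $e^{-itH(c-\hat c)}|+\rangle^{\otimes n}$. Averaging over the $Z$ values of all atoms other than $i$ gives

$$\langle Y_iZ_j\rangle=\mathbb E_z\Big[z_j\sin\sum_{l\ne i}\theta_{il}z_l\Big]=\sin\theta_{ij}\prod_{l\ne i,j}\cos\theta_{il}.$$

This is $\theta_{ij}$ times a number in $[31/32,1]$. Noise contributes a further factor in $[0.95^2,1]$. Hence each row of $\mathbb E\bar W-\theta$ has norm at most $0.13/4$.

Given the bases, the recorded $Z$ outcomes are independent uniform signs. For a unit vector $v$,

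$$\Big|\sum_jv_jW_{ij}\Big|\le4\Big|\sum_{j\text{ measured in }Z}v_jo_j\Big|,$$

so the left side is sub-Gaussian with an absolute constant. Apply Hoeffding's inequality on a $1/2$-net of the unit sphere of size at most $5^n$. All rows of $\bar W-\mathbb E\bar W$ then have norm at most $1/40$, except with probability $2n5^ne^{-\Omega(N)}\le\delta/S$.

Outside this event, the rows of $\bar W-\theta$ have norm less than $1/16$. So $c-\hat c$ is feasible in step 3, and every feasible $d$ is within $r/2$ of it in each row. After $S$ stages $r\le\epsilon\sqrt{n-1}$, which gives $\operatorname{err}(\hat c)\le\epsilon$. The times $t$ double from stage to stage and the last is below $1/(8\epsilon\sqrt{n-1})$. This gives the time bound.

For the converse, take $c$ uniform on the cube and fix the seed. With $N'$ shots there are at most $2^{nN'}$ possible estimates. A ball of radius $\epsilon\sqrt m$ has volume at most $(\sqrt{2\pi e}\,\epsilon)^m$. The success probability is therefore at most $2^{nN'}(3\epsilon/\Lambda)^m$. ∎

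## IV. Conclusion

Learning a fully connected Ising Hamiltonian from forward evolution has a sharp threshold at total time $\frac{3\pi}{5\sqrt5}\sqrt n/\epsilon$, and one experiment attains it. The result is asymptotic in $n$, and we have not obtained a rate of convergence. It remains open whether circuits of polynomial size can reach the same constant, and what the best constant is without ancillas. For non-commuting interactions the cut polytope no longer describes all achievable strategies, and a different analysis is needed.

# Supplementary Material

We prove Theorem II.5. For $x\in K$, the matrix $I+[x]$ is an average of matrices $zz^{\mathsf T}$. Its eigenvalues are therefore nonnegative with mean one. The proof shows that an eigenvalue density $\rho$ costs energy $\frac{\pi^2}6n^3\int\rho^3$, a multiple of Voiculescu's free Fisher information [15]. The best density is

$$\rho_*(t)=\sqrt{\tfrac{18}{125}\big(\tfrac52-t\big)},\qquad0\le t\le\tfrac52 .$$

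It is a rescaled $\mathrm{Beta}(1,3/2)$ density, and direct integration gives

$$\int t\rho_*=1,\qquad\int\rho_*^3=\frac{27}{125},\qquad\int\rho_*\log t=\log10-\frac83>-0.37 .\tag{S1}$$

Note that $\frac{\pi^2}6\cdot\frac{27}{125}=\frac{9\pi^2}{250}$. Section I proves the lower bound using only positive semidefiniteness. Sections II–IV show that the other constraints of $K$ cost nothing at leading order.

## I. Lower bound on the eigenvalue

Let $\nu$ be a compactly supported probability measure on $\mathbb R$, and let $G(\zeta)=\int(\zeta-s)^{-1}d\nu(s)$. For $\tau>0$, let $P_\tau(t)=\tau/(\pi(t^2+\tau^2))$ be the Poisson kernel. Write

$$G(t+i\tau)=a_\tau(t)-i\pi\rho_\tau(t),\qquad\rho_\tau=P_\tau*\nu .$$

Closing the contour in the upper half-plane gives $\int G(t+i\tau)^3dt=0$. The imaginary part of this identity reads

$$\int a_\tau^2\rho_\tau=\frac{\pi^2}3\int\rho_\tau^3 .\tag{S2}$$

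**Lemma S1.** Let $f(t)=2\operatorname{Re}G(t+2i\tau)$. Let $Df(s,t)=\frac{f(s)-f(t)}{s-t}$, with $Df(t,t)=f'(t)$. Then

$$2\iint Df\,d\nu\,d\nu-\int f^2d\nu\ \ge\ \frac{4\pi^2}3\int\rho_\tau^3 .$$

*Proof.* We have $f=P_\tau*(2a_\tau)$. Jensen's inequality and (S2) give

$$\int f^2d\nu\le4\int a_\tau^2\rho_\tau=\frac{4\pi^2}3\int\rho_\tau^3 .$$

Next,

$$\frac{G(s+2i\tau)-G(t+2i\tau)}{s-t}=-\int\frac{d\nu(r)}{(s+2i\tau-r)(t+2i\tau-r)} .$$

Integrating over $s$ and $t$ gives $\iint Df\,d\nu\,d\nu=-2\operatorname{Re}\int G(r+2i\tau)^2d\nu(r)$. Apply the Poisson formula to the bounded analytic function $G(\cdot+i\tau)^2$. The last expression becomes

$$-2\operatorname{Re}\int G(t+i\tau)^2\rho_\tau(t)\,dt=2\int(\pi^2\rho_\tau^2-a_\tau^2)\rho_\tau=\frac{4\pi^2}3\int\rho_\tau^3 .\qquad∎$$

**Lemma S2.** For each $\eta\in(0,1)$ there is $\tau>0$ such that every $\nu$ on $[0,\infty)$ with mean at most $1+\eta$ satisfies $\int\rho_\tau^3\ge\frac{27}{125}-O(\eta)$.

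*Proof.* Let $\phi(t)=\frac{18}{125}(\frac52-t)$ on $[-\eta,\frac52]$, and $\phi=0$ elsewhere. As $\tau\to0$, $P_\tau*\phi\to\phi$ uniformly on $[0,\infty)$. So for small $\tau$ we have $P_\tau*\phi(t)\ge\frac{18}{125}(\frac52-t)-\eta$ for all $t\ge0$. Integrating against $\nu$ gives $\int\phi\rho_\tau\ge\frac{27}{125}-O(\eta)$. By (S1), $\int\phi^{3/2}=\frac{27}{125}+O(\eta)$. Now integrate the arithmetic–geometric mean inequality $\rho_\tau^3\ge3\phi\rho_\tau-2\phi^{3/2}$. ∎

Give the real symmetric matrices the Frobenius inner product, and write $X=O\operatorname{diag}(s_i)O^{\mathsf T}$. Consider a smooth equivariant vector field $v(X)=O\operatorname{diag}(v_i(s))O^{\mathsf T}$. At a matrix with simple spectrum, first-order perturbation theory gives

$$\operatorname{div}v=\sum_i\frac{\partial v_i}{\partial s_i}+\sum_{i<j}\frac{v_i-v_j}{s_i-s_j}.\tag{S3}$$

*Proof of the lower bound in Theorem II.5.* Fix $\eta$, and take $\tau$ from Lemma S2. Let $\psi$ be any real normalized smooth function supported in the interior of $K$. Such functions suffice to compute $\lambda_n$. Fix a real normalized $\omega\in C_c^\infty(1,1+\eta)$, and let $\Psi$ be the normalized function

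$$\Psi(X)\propto\psi(\operatorname{off}X)\prod_i\omega(X_{ii}).$$

The orthonormal coordinates are $X_{ii}$ and $\sqrt2X_{ij}$, so

$$\int\|\nabla\Psi\|_F^2=\tfrac12\int|\nabla\psi|^2+O_\eta(n).$$

On the support of $\Psi$ we have $X\succeq0$ and $\operatorname{tr}X\le(1+\eta)n$. Thus Lemma S2 applies to $\nu=\frac1n\sum_i\delta_{s_i}$.

Let $v$ be the gradient of the smooth function

$$X\mapsto\frac1{2n}\operatorname{tr}\log\big((X\otimes I-I\otimes X)^2+4\tau^2\big).$$

Its eigenvalues are $v_i=f(s_i)$, with $f$ as in Lemma S1 for this $\nu$. Both $\partial v_i/\partial s_i$ and $f'$ are $O(\tau^{-2})$. Hence (S3) gives

$$\operatorname{div}v=\frac{n^2}2\iint Df\,d\nu\,d\nu+O_\eta(n),\qquad\|v\|_F^2=n\int f^2d\nu .$$

Expand $\int\|\nabla\Psi+\frac n4\Psi v\|_F^2\ge0$ and integrate the cross term by parts. With Lemmas S1 and S2, we obtain

$$\int\|\nabla\Psi\|_F^2\ge\int\Big(\frac n4\operatorname{div}v-\frac{n^2}{16}\|v\|_F^2\Big)\Psi^2\ge\frac{\pi^2n^3}{12}\Big(\frac{27}{125}-O(\eta)\Big)-O_\eta(n^2).$$

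Take the infimum over $\psi$, then let $n\to\infty$, and then $\eta\to0$. This gives $\liminf\lambda_n/n^3\ge9\pi^2/250$. ∎

## II. Random matrices close to the cut polytope

The volume of $K$ is compared with that of the set of correlation matrices in [16]. In [17], a weighted average of cut matrices is used to show that a uniformly random correlation matrix is close to the cut polytope. We need such a statement for a prescribed spectrum near $\rho_*$, and we prove it by a second moment computation.

**Lemma S3.** Let $D=D_n$ be diagonal with entries in $(0,8/3]$, $\operatorname{tr}D=n$ and $\det D\ge e^{-0.38n}$. Let $\Sigma=ODO^{\mathsf T}$ with $O$ Haar orthogonal. Then

$$\mathbb E\operatorname{dist}(\operatorname{off}\Sigma,K)^2=o(n).$$

*Proof.* We construct a weight on the sphere whose second moment matrix is close to $\Sigma$. We then show that it has nearly the same second moment matrix on the hypercube.

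*Step 1: the weight.* Let $\sigma$ be the uniform probability measure on the sphere of radius $\sqrt n$. Let $\gamma$ be a standard Gaussian vector and put $y=\Sigma^{1/2}\gamma$. Given $\Sigma$, the density of $\sqrt n\,y/|y|$ with respect to $\sigma$ is

$$F_0(z)=(\det\Sigma)^{-1/2}\big(z^{\mathsf T}\Sigma^{-1}z/n\big)^{-n/2}.$$

Put $F=\min\{F_0,e^{n/5}\}$, and define

$$M_\sigma=\int F(z)zz^{\mathsf T}d\sigma(z),\qquad M=2^{-n}\sum_{z\in\{\pm1\}^n}F(z)zz^{\mathsf T}.$$

Both $|y|^2$ and $|\gamma|^2$ have mean $n$. By Bernstein's inequality, both are $n(1+O(n^{-1/4}))$ outside an event of probability $e^{-\Omega(\sqrt n)}$. Outside that event, for large $n$,

$$F_0(\sqrt n\,y/|y|)\le e^{0.19n}\big(|y|^2/|\gamma|^2\big)^{n/2}\le e^{n/5}.$$

So the truncation has no effect there, and $n\,yy^{\mathsf T}/|y|^2=(1+O(n^{-1/4}))\,yy^{\mathsf T}$. The exceptional event contributes $o(1)$ in operator norm to the expectation of either matrix. Therefore

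$$\|M_\sigma-\Sigma\|_{\rm op}=o(1),\qquad\|M_\sigma\|_F^2=O(n).\tag{S4}$$

*Step 2: reduction to overlaps.* The expectation $\mathbb E_OF(z)F(z')$ depends only on the overlap $q=z\cdot z'/n$. Call it $g(q)$. This function is even, and $g\le e^{n/5}$ because $\mathbb E_OF(z)\le1$.

Let $b(q)$ be the probability that two independent uniform hypercube points have overlap $q$. Let $p(q)\propto(1-q^2)^{(n-3)/2}$ be the overlap density on the sphere. Put

$$A=\sum_qb(q)q^2g(q),\qquad A_\sigma=\int p(q)q^2g(q)\,dq .$$

Then $\mathbb E\|M\|_F^2=n^2A$. The overlap of a uniform point of the sphere with any fixed point has density $p$, so $\mathbb E\langle M,M_\sigma\rangle=\mathbb E\|M_\sigma\|_F^2=n^2A_\sigma$. Thus

$$\mathbb E\|M-M_\sigma\|_F^2=n^2(A-A_\sigma),\qquad n^2A_\sigma=O(n).\tag{S5}$$

*Step 3: $g$ is nondecreasing on $[0,1]$.* We may fix $\Sigma$ and rotate the pair $(z,z')$ instead. Condition on the plane containing the pair, and choose axes in it that diagonalize the restriction of the quadratic form $\Sigma^{-1}$. In terms of the polar angle $\alpha$, the function $F$ is a nondecreasing function of $\cos2\alpha$. It is therefore a positive mixture of indicators of arcs centered at $0$ in $\mathbb R/\pi\mathbb Z$. The length of the intersection of two such arcs, after one is shifted by $\arccos q\in[0,\pi/2]$, is nonincreasing in the shift. Averaging proves the claim.

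*Step 4: a tail bound.* We claim that, for $0\le q\le2/3$,

$$\int_q^1g(s)p(s)\,ds\le\sqrt2\,e^{-3nq^2/20}.\tag{S6}$$

Since $F\le F_0$, the left side is at most the probability that two independent $N(0,\Sigma)$ vectors have cosine at least $q$. It suffices to bound $\Pr[|e\cdot y|\ge q|y|]$ for a fixed unit vector $e$.

Put $L=8/3$. Let $u$ be the unit vector along $\Sigma^{1/2}e$, so that $(e\cdot y)^2\le L(u\cdot\gamma)^2$. Set

$$\Sigma'=\Sigma-\frac{\Sigma uu^{\mathsf T}\Sigma}{u^{\mathsf T}\Sigma u}.$$

Then $0\preceq\Sigma'\preceq\Sigma$, $\Sigma'u=0$ and $\operatorname{tr}\Sigma'\ge n-L$. In particular, $|y|^2\ge\gamma^{\mathsf T}\Sigma'\gamma$, and the right side is independent of $u\cdot\gamma$. The Gaussian tail bound gives

$$\Pr[|e\cdot y|\ge q|y|]\le\mathbb E\,e^{-q^2\gamma^{\mathsf T}\Sigma'\gamma/(2L)}=\det(I+q^2\Sigma'/L)^{-1/2}\le(1+q^2)^{-(n-L)/(2L)} .$$

The last step uses $\log(1+q^2s)\ge s\log(1+q^2)$ for $s\in[0,1]$. Since $\log(1+q^2)\ge\frac45q^2$ for $q\le2/3$, (S6) follows.

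*Step 5: comparison of the hypercube with the sphere.* The possible hypercube overlaps have spacing $2/n$. For such an overlap $q\in(0,2/3]$, let $J_q=[q,q+2/n)$. Stirling's formula gives, uniformly in $q$,

$$b(q)=\sqrt{\tfrac2{\pi n}}\,\exp\Big(-n\sum_{k\ge1}\frac{q^{2k}}{2k(2k-1)}+O\big(q+\tfrac1n\big)\Big),$$

$$\int_{J_q}p=\sqrt{\tfrac2{\pi n}}\,\exp\Big(-n\sum_{k\ge1}\frac{q^{2k}}{2k}+O\big(q+\tfrac1n\big)\Big).$$

The terms with $k=1$ agree. The two series differ by

$$\sum_{k\ge2}\frac{k-1}{k(2k-1)}q^{2k}\le\frac{q^4}{6(1-q^2)}\le\frac3{10}q^4\le\frac2{15}q^2 .$$

With Step 3, this gives

$$b(q)q^2g(q)\le e^{3nq^4/10+O(q+1/n)}\int_{J_q}s^2g(s)p(s)\,ds .$$

We sum over three ranges, using symmetry for negative $q$.

- For $|q|\le n^{-1/3}$, the prefactor is $1+o(1)$. The intervals are disjoint, so these terms contribute at most $(1+o(1))A_\sigma$.
- For $n^{-1/3}<|q|\le2/3$, (S6) bounds each term by $O(e^{(2/15-3/20)nq^2})=O(e^{-n^{1/3}/60})$. There are at most $n$ terms.
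- For $|q|>2/3$, Hoeffding's inequality bounds the total by $2e^{-2n/9}e^{n/5}=2e^{-n/45}$.

Hence $A\le(1+o(1))A_\sigma+o(n^{-2})$. By (S4) and (S5), $\mathbb E\|M-\Sigma\|_F^2=o(n)$.

*Step 6: normalization.* All diagonal entries of $M$ equal $\beta=2^{-n}\sum_zF(z)>0$, and $\operatorname{off}(M/\beta)\in K$. Taking traces gives $|\beta-1|\le\|M-\Sigma\|_F/\sqrt n$, which tends to zero in probability. Thus $\operatorname{dist}(\operatorname{off}\Sigma,K)/\sqrt n\to0$ in probability. This ratio is bounded because $0\in K$, so it also tends to zero in mean square. ∎

## III. An ensemble with small Fisher information

For a random vector $x$ with density $p$, let $\mathcal J(x)=\int|\nabla p|^2/p$ be its Fisher information.

We use the following standard theorem [18]. Let $V$ be continuous with at least linear growth, and let the real symmetric $n\times n$ matrix $X$ have density proportional to $e^{-n\operatorname{tr}V(X)}$. Suppose that $\rho$ is a bounded, compactly supported probability density such that $V(t)-\int\log|t-s|\rho(s)ds$ attains its global minimum at every point of the support of $\rho$. Then the empirical eigenvalue distribution of $X$ converges weakly to $\rho$, in probability.

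**Lemma S4.** For every $\eta>0$ there are random vectors $x\in\mathbb R^m$ with

$$\mathcal J(x)\le\frac{2\pi^2}3\Big(\frac{27}{125}+\eta+o(1)\Big)n^3,\qquad\mathbb E\operatorname{dist}(x,K)^2=o(n).$$

*Proof.* Cut off $\rho_*$ smoothly near its endpoints, renormalize, and dilate slightly to restore the mean. By (S1), we obtain a probability density $\rho\in C_c^\infty(0,8/3)$ with

$$\int t\rho=1,\qquad\int\rho\log t\ge-0.38,\qquad\int\rho^3\le\frac{27}{125}+\eta .$$

Let $U(t)=\int\log|t-s|\rho(s)ds$ and $V=U+W$. Here $W\ge0$ is smooth, vanishes on $[0,3]$, and equals $|t|$ for large $|t|$. The function $V$ is smooth with bounded derivative, and the theorem above applies. Take $X$ as in the theorem, and put $x=\operatorname{off}X$.

*Fisher information.* The derivative of the log-density of $X$ with respect to $x_{ij}$ is $-2nV'(X)_{ij}$. The score of a marginal is the conditional expectation of the joint score. Hence

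$$\mathcal J(x)\le2n^2\,\mathbb E\operatorname{tr}V'(X)^2=2n^3\Big(\int(U')^2\rho+o(1)\Big).$$

Letting $\tau\to0$ in (S2), with $d\nu=\rho\,dt$, gives $\int(U')^2\rho=\frac{\pi^2}3\int\rho^3$. This proves the first bound.

*Distance to $K$.* Integration by parts and (S3) give

$$n\,\mathbb E\operatorname{tr}\big(V'(X)X^3\big)=\mathbb E\operatorname{div}(X^3)\le3n\,\mathbb E\operatorname{tr}X^2 .$$

Since $V'(t)t^3\ge|t|^3-O(1)$, it follows that $\mathbb E\operatorname{tr}|X|^3=O(n)$.

Let $R_n$ and $R$ be the quantile functions of the empirical eigenvalue distribution and of $\rho$. Weak convergence in probability, together with this third moment bound, implies $\mathbb E\int_0^1(R_n-R)^2\to0$.

Let $D$ be diagonal with $D_{ii}=n\int_{(i-1)/n}^{i/n}R$. Its entries lie in $(0,8/3]$ and sum to $n$. By Jensen's inequality, $\log\det D\ge-0.38n$. So Lemma S3 applies to $D$.

By orthogonal invariance, we may write $X=O\operatorname{diag}(s_i)O^{\mathsf T}$ with the $s_i$ increasing and $O$ Haar. Then

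$$\mathbb E\|X-ODO^{\mathsf T}\|_F^2\le n\,\mathbb E\int_0^1(R_n-R)^2=o(n).$$

Lemma S3 and the triangle inequality give the second bound. ∎

## IV. Upper bound on the eigenvalue

It remains to turn a distribution near $K$ into a test function supported in a slight dilation of $K$. The entropy comparison below follows the idea of Polyanskiy and Wu [19].

**Lemma S5.** If $\mathcal J(x)=O(n^3)$ and $\mathbb E\operatorname{dist}(x,K)^2=o(n)$, then $\lambda_n\le\mathcal J(x)/4+o(n^3)$.

*Proof.* Let $y$ be the point of $K$ nearest to $x$, and put $w^2=\mathbb E|x-y|^2=o(n)$. With an independent standard Gaussian $\gamma\in\mathbb R^m$, set $x_t=x+\sqrt t\,\gamma$ and $y_t=y+\sqrt t\,\gamma$. Write $h$ for differential entropy.

Let $p_t$ be the density of $x_t$. The function $p_t(u)e^{|u|^2/2t}$ is a mixture of exponentials of linear functions, so it is log-convex. Thus the Hessian of $-\log p_t$ is at most $I/t$. Also, $\mathcal J(x_t)\le m/t$. Gibbs' inequality, Taylor's theorem at $x_t$ and the Cauchy–Schwarz inequality give

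$$h(y_t)\le\mathbb E[-\log p_t(y_t)]\le h(x_t)+w\sqrt{m/t}+\frac{w^2}{2t}.$$

The same holds with $x$ and $y$ exchanged.

Fix $\delta>0$ and take $t=\delta^2/n$. The two entropies then differ by $o(n^2)$, both at time $t$ and at time $2t$. De Bruijn's identity states that $\frac d{ds}h(y_s)=\frac12\mathcal J(y_s)$, and likewise for $x_s$. Adding independent noise does not increase Fisher information. Therefore

$$\frac t2\mathcal J(y_{2t})\le h(y_{2t})-h(y_t)\le h(x_{2t})-h(x_t)+o(n^2)\le\frac t2\mathcal J(x)+o(n^2).$$

Let $\phi$ be the square root of the density of $y_{2t}$. We have shown that

$$\int|\nabla\phi|^2=\tfrac14\mathcal J(y_{2t})\le\tfrac14\mathcal J(x)+o(n^3).$$

By the Bai–Yin theorem, $\|[\sqrt{2t}\,\gamma]\|_{\rm op}\le5\delta$ with probability $1-o(1)$. On this event, Lemma II.7 gives $y_{2t}\in(1+10\delta)K$. Define the cutoff

$$\vartheta(u)=\Big(1-\frac3\delta\operatorname{dist}\big(u,(1+10\delta)K\big)\Big)_+ .$$

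It is $(3/\delta)$-Lipschitz, and by Lemma II.7 it vanishes outside $(1+11\delta)K$. We have $\|\vartheta\phi\|_2=1-o(1)$ and $\|\nabla(\vartheta\phi)\|_2\le\|\nabla\phi\|_2+3/\delta$. Using $\vartheta\phi$ as a test function gives

$$\frac{\lambda_n}{(1+11\delta)^2}\le\frac14\mathcal J(x)+o(n^3).$$

Since $\delta$ is arbitrary, the lemma follows. ∎

Lemmas S4 and S5, with $\eta\to0$, give

$$\limsup_{n\to\infty}\frac{\lambda_n}{n^3}\le\frac{\pi^2}6\cdot\frac{27}{125}=\frac{9\pi^2}{250}.$$

This matches the lower bound of Section I and completes the proof of Theorem II.5. ∎
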